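\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}

\title{An Elementary Proof of Fast Dimensionality Reduction from $\ell_2$ to $\ell_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiclana and Iwen showed that a product of Hadamard matrices, random signs and a $4$-wise independent matrix embeds any $n$ points of $\ell_2^d$ into $\ell_p^k$, $1\le p\le 2$, with distortion $\varepsilon$, provided that $\varepsilon^{-2}\log n\lesssim k\le d^{1/4}$. We give a short, self-contained proof with the same constants. It uses neither Talagrand's inequality, nor a Berry--Esseen theorem, nor interpolation, nor $4$-wise independence. Instead, the inequality $\cosh s\le e^{s^2/2}$ shows that a slightly smoothed output has a density bounded by a multiple of a Gaussian density. This reduces the theorem to a Chernoff bound for independent Gaussians. The same proof covers block-diagonal Hadamard factors, which give the running time $\mathcal O(d\log k)$.
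\end{abstract}

\section{Introduction}\label{sec:intro}

By the Johnson--Lindenstrauss lemma \cite{JL}, the distances among $n$ points of $\R^d$ survive, up to a factor $1\pm\varepsilon$, a random linear map into $k=\mathcal O(\varepsilon^{-2}\log n)$ dimensions. For a Gaussian matrix this remains true when the target carries a suitably scaled $\ell_p$ norm with $p\in[1,2]$. The reason is simple: the image of a vector has independent coordinates, so a Chernoff bound applies. Matrices that admit fast multiplication lack this independence, and their analysis usually calls for heavier tools.

Chiclana and Iwen \cite[Theorem 1.1]{CI} proved an $\ell_2\to\ell_p$ embedding theorem for one such matrix. The purpose of this paper is to deduce their theorem directly from the independent Gaussian case. We prove it in the following form.

\begin{theorem}\label{thm:main}
Let $X\subseteq\R^d$ have $n$ points, let $p\in[1,2]$ and $\varepsilon,\rho\in(0,1)$, and assume that
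\[
216\,\varepsilon^{-2}\log\left(\frac{6n^2}{\rho}\right)\le k\le d^{1/4}.
\]
Then each random map $\Psi\colon\R^d\to\R^k$ of the form \eqref{eq:psi}, including that of \cite{CI}, satisfies
\[
\big|\,\|\Psi x-\Psi y\|_p-\|x-y\|_2\,\big|\le\varepsilon\|x-y\|_2\qquad\text{for all }x,y\in X
\]
with probability at least $1-\rho$. The blocked version of $\Psi$ can be applied to any vector in $\mathcal O(d\log k)$ time.
\end{theorem}

To define $\Psi$, we take $d$ to be a power of two, as in \cite{CI}, and fix a power of two $b$ with $k^4\le b\le d$. Let $H$ be the $d\times d$ block-diagonal matrix whose blocks are copies of the $b\times b$ Walsh--Hadamard matrix $H_b$. Let $A=[A_1\ \cdots\ A_{d/b}]$, where each $A_r\in\{\pm1\}^{k\times b}$ has orthogonal rows. Set
\begin{equation}\label{eq:psi}
\Psi=k^{-1/p}\beta_p^{-1}\,AD_1HD_2HD_3 .
\end{equation}
Here $D_1,D_2,D_3$ are diagonal matrices of independent uniform signs, and $\beta_p^p=\E|g|^p$ for a standard Gaussian variable $g$. Two cases are of interest.
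\begin{itemize}
\item In the \emph{unblocked version}, $b=d$. A $4$-wise independent sign matrix has orthogonal rows, so this case contains the map of \cite{CI}.
\item In the \emph{blocked version}, $b$ is the least power of two with $b\ge k^4$, and each $A_r$ consists of $k$ distinct rows of $\sqrt b\,H_b$.
\end{itemize}

\begin{remark}\label{rem:time}
For the running time, \cite{CI} refers to the techniques of Ailon and Liberty \cite{AL}, who reach $\mathcal O(d\log k)$ by making the Hadamard factors block diagonal. The formula printed in \cite{CI} has unblocked factors. For these the fast transform costs $\mathcal O(d\log d)$, which is $\mathcal O(d\log k)$ only when $d$ is at most a fixed power of $k$. We do not claim an $\mathcal O(d\log k)$ algorithm for the unblocked map outside that range. We therefore prove the distortion bound for all block sizes at once, so that it covers both the printed map and the fast implementation.
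\end{remark}

\subsection{Related Work}

Preconditioning by a Hadamard matrix and random signs was introduced by Ailon and Chazelle \cite{AC}. Its iteration, the use of the $\ell_4$ norm to measure its effect, and the passage to blocks are due to Ailon and Liberty \cite{AL}. Both papers also consider embeddings into $\ell_1$. Dirksen, Mendelson and Stollenwerk \cite{DMS} obtained $\ell_2\to\ell_1$ embeddings with running time $\mathcal O(d\log d)$ for a much wider range of $k$.

The only earlier proof of the $\ell_p$ theorem that we know is the one in \cite{CI}. It applies Talagrand's convex concentration inequality to each of $D_1,D_2,D_3$. The Lipschitz constants come from Riesz--Thorin interpolation and from an $\ell_2\to\ell_4$ estimate for $4$-wise independent matrices. The mean is then located by a non-uniform Berry--Esseen theorem and a sub-Gaussian moment comparison. From that proof we retain the conditioning on $D_2,D_3$ and the final union bound.

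Our ingredients also have precedents. Exchanging summands for Gaussians one at a time is Lindeberg's method \cite{Lin}. The closest result to Lemma~\ref{lem:dom} is due to Zhilova \cite[Lemma 2.6]{Zh}. In work on Berry--Esseen bounds over convex sets, she compares the density of a Gaussian-smoothed Rademacher sum pointwise with a Gaussian density, using noise adapted to the summands. Lemma~\ref{lem:dom} is an estimate of the same kind with isotropic noise. Gaussian approximation for iterated Hadamard transforms is studied in \cite{BKMPV}. Korakitis and Nakos \cite{KN} show that the conditional covariance is close to the identity for a related map, which contains a Gaussian diagonal and a random permutation. Finally, the proof of \eqref{eq:bdg} is Chatterjee's exchangeable-pair argument \cite{Ch} specialized to a quadratic form, and the proof of Lemma~\ref{lem:gauss} uses the single-crossing argument of Karlin and Novikoff \cite{KaNo}. Everything we need from these sources is proved below.

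\subsection{Our Contribution}

We replace the separate analyses of mean and concentration by one comparison of measures. After a little Gaussian noise is added to the output, the probability of \emph{every} event is at most a controlled multiple of its Gaussian probability. The error is multiplicative, so exponentially small probabilities are preserved and both tails are handled together. The noise appears only in the proof. This gives the pointwise bound of \cite[Theorem 1.3]{CI}.

\begin{theorem}\label{thm:point}
Let $p\in[1,2]$, and let $\Psi$ be as in \eqref{eq:psi}, with $k^4\le b\le d$. For every unit vector $x\in\R^d$ and every $\varepsilon\in(0,1)$,
\[
\prob{\big|\|\Psi x\|_p-1\big|>\varepsilon}\le 6\exp\left(-\frac{k\varepsilon^2}{216}\right).
\]
\end{theorem}

Two hypotheses of \cite{CI} disappear along the way. The rows of $A$ need only be orthogonal, and the condition $k\ge 50C_0\varepsilon^{-2}$, where $C_0$ is the non-uniform Berry--Esseen constant, is not needed.

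\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tech} contains three independent lemmas, and Section~\ref{sec:proof} derives Theorems~\ref{thm:point} and~\ref{thm:main} from them.

\section{Preliminaries}\label{sec:prelim}

We write $A^{(j)}$ for the $j$-th column of $A$, and $\|\cdot\|_{2\to2}$ for the Euclidean operator norm. The Walsh--Hadamard matrices are given by
\[
H_1=[1],\qquad H_{2b}=\frac1{\sqrt2}\begin{bmatrix}H_b&H_b\\ H_b&-H_b\end{bmatrix}.
\]
Thus $H_b$ is orthogonal, has entries $\pm b^{-1/2}$, and can be applied in $\mathcal O(b\log b)$ operations. A matrix with entries $\pm1$ is \emph{$4$-wise independent} if, in any four rows, all sixteen sign patterns occur equally often among the columns.

Throughout, $\xi_1,\dots,\xi_d$ are uniform signs, $g,g_1,\dots,g_d$ are standard Gaussian variables, and $G$ is a standard Gaussian vector in $\R^k$, all independent. We use the norm
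\[
N(v)=k^{-1/p}\beta_p^{-1}\|v\|_p\qquad(v\in\R^k),
\]
which satisfies $\E N(G)\le(\E N(G)^p)^{1/p}=1$.

For random vectors $Y,Y'$, the notation $\law(Y)\le c\,\law(Y')$ means that $\prob{Y\in E}\le c\,\prob{Y'\in E}$ for all Borel sets $E$. This relation is preserved by linear maps. By conditioning, it is also preserved when the same independent vector is added to $Y$ and $Y'$.

We need two inequalities that follow from power series:
\begin{equation}\label{eq:calc}
\cosh s\le e^{s^2/2}\quad(s\in\R),\qquad\qquad \frac{e^{-t/2}}{\sqrt{1-t}}\le e^{t^2/2}\quad(|t|\le 1/2).
\end{equation}

\section{Technical Ingredients}\label{sec:tech}

Once $z=HD_2HD_3x$ is fixed, $AD_1z$ is a sum of the vectors $z_jA^{(j)}$ with random signs. We first compare such sums with a Gaussian vector. We then estimate the two quantities that govern the comparison, and finally treat the Gaussian vector itself.

\subsection{Domination by a Gaussian}

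\begin{lemma}\label{lem:dom}
Let $\eta>0$, and let $v_1,\dots,v_d\in\R^k$ satisfy
\begin{equation}\label{eq:good}
\Big\|\sum_j v_jv_j^T-I\Big\|_{2\to2}\le\eta\qquad\text{and}\qquad 2\Big(\sum_j\|v_j\|_2^4\Big)^{1/2}\le\eta .
\end{equation}
Then $S=\sum_j\xi_jv_j$ satisfies
\[
\law\big(S+\sqrt\eta\,G\big)\le 2e^{3k\eta/2}\,\law\big(\sqrt{1+3\eta}\;G\big).
\]
\end{lemma}

\begin{proof}
Let $0\le t\le1/2$. By \eqref{eq:calc}, the density of $g+\sqrt t\,\xi_j$ at $s$ is
\[
\frac{e^{-(s^2+t)/2}}{\sqrt{2\pi}}\cosh(\sqrt t\,s)\le e^{t^2/2}\sqrt{\frac{1-t}{2\pi}}\;e^{-(1-t)s^2/2}.
\]
The right side is $e^{t^2/2}$ times the centered Gaussian density of variance $\frac1{1-t}=1+\frac t{1-t}$. Hence
\begin{equation}\label{eq:swap}
\law\big(g+\sqrt t\,\xi_j\big)\le e^{t^2/2}\,\law\Big(g+\sqrt{\tfrac{t}{1-t}}\;g_j\Big).
\end{equation}
The noise $g$ is still present on the right, so it can be reused for the next sign.

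Put $t_j=\|v_j\|_2^2/\eta$. Then $\sum_jt_j^2\le1/4$, and in particular $t_j\le1/2$. Define
\[
Y_j=\sqrt\eta\,G+\sum_{l\le j}\frac{g_lv_l}{\sqrt{1-t_l}}+\sum_{l>j}\xi_lv_l\qquad(0\le j\le d).
\]
Apply \eqref{eq:swap} with $t=t_j$, taking for $g$ the component of $G$ along $v_j$. The rest of $G$ and the other summands are independent of $g,\xi_j,g_j$, so $\law(Y_{j-1})\le e^{t_j^2/2}\law(Y_j)$. (This is trivial if $v_j=0$.) Chaining these bounds gives
\[
\law(S+\sqrt\eta\,G)=\law(Y_0)\le e^{1/8}\law(Y_d)\le 2\,\law(Y_d).
\]

The vector $Y_d$ is a centered Gaussian with covariance
\[
\Gamma=\eta I+\sum_jv_jv_j^T+\sum_j\frac{t_j}{1-t_j}\,v_jv_j^T .
\]
The last sum is positive semidefinite, with trace at most $2\eta\sum_jt_j^2\le\eta$. By \eqref{eq:good}, the eigenvalues of $\Gamma$ therefore lie in $[1,1+3\eta]$. So the density of $Y_d$ at $v$ is at most $(2\pi)^{-k/2}\exp\big(-\|v\|_2^2/(2+6\eta)\big)$. This equals $(1+3\eta)^{k/2}$ times the density of $\sqrt{1+3\eta}\,G$, and $(1+3\eta)^{k/2}\le e^{3k\eta/2}$.
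\end{proof}

\subsection{Moments of the preconditioned vector}

For $v_j=z_jA^{(j)}$, the two quantities in \eqref{eq:good} are
\[
R_1=\|A\operatorname{diag}(z_1^2,\dots,z_d^2)A^T-I\|_{2\to2}\qquad\text{and}\qquad R_2=2k\|z\|_4^2 .
\]

\begin{lemma}\label{lem:mom}
Let $x\in\R^d$ be a unit vector and $z=HD_2HD_3x$. For every integer $m\ge1$,
\[
\max\big\{\E R_1^{2m},\ \E R_2^{2m}\big\}\le\left(\frac{2k(m+1)}{\sqrt b}\right)^{2m}.
\]
\end{lemma}

\begin{proof}
Let $y=HD_3x$. Each $y_j$ is a Rademacher sum. Its variance $\sigma_j^2=\sum_lH_{jl}^2x_l^2$ is at most $1/b$, and $\sum_j\sigma_j^2=1$. Expanding the power shows that an even moment of a Rademacher sum can only increase when the signs are replaced by standard Gaussians. With the AM--GM inequality, this gives
\begin{equation}\label{eq:flat}
\E\sum_jy_j^{2m+2}\le 3\cdot5\cdots(2m+1)\sum_j\sigma_j^{2m+2}\le\Big(\frac{m+2}{b}\Big)^m .
\end{equation}
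Conditioning on the unit vector $y$, we get the same bound for $z=HD_2y$. Jensen's inequality with weights $z_j^2$ gives $\|z\|_4^{4m}\le\sum_jz_j^{2m+2}$. Since $m+2\le(m+1)^2$, the claim for $R_2$ follows.

The matrix defining $R_1$ has zero diagonal. By the triangle inequality in $L_m$, applied to the sum of the squares of its entries, it suffices to show that each off-diagonal entry $Q=\sum_jA_{ij}A_{i'j}z_j^2$ satisfies
\begin{equation}\label{eq:entry}
\E Q^{2m}\le\big(4(m+1)^2/b\big)^m .
\end{equation}
Let $U=H^T\operatorname{diag}\big((A_{ij}A_{i'j})_j\big)H$. This matrix is symmetric and orthogonal. Its diagonal vanishes, because $U_{ll}$ is $1/b$ times the inner product of rows $i$ and $i'$ of one of the blocks $A_r$. Write $D_2=\operatorname{diag}(\xi)$, $w=UD_2y$ and $a_j=y_jw_j$, so that
\[
Q=\langle D_2y,UD_2y\rangle=\sum_j\xi_ja_j .
\]
Then $a_j$ does not depend on $\xi_j$, and the values $Q_\pm$ of $Q$ at $\xi_j=\pm1$ satisfy $Q_+-Q_-=4a_j$. The trapezoid bound for the convex function $s^{2m-2}$ gives $\frac{s^{2m-1}-t^{2m-1}}{s-t}\le m(s^{2m-2}+t^{2m-2})$ for $s\ne t$. Hence, averaging over $\xi_j$ alone,
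\[
\E_{\xi_j}\big[\xi_ja_jQ^{2m-1}\big]=\frac{a_j}2\big(Q_+^{2m-1}-Q_-^{2m-1}\big)\le4m\,a_j^2\,\E_{\xi_j}Q^{2m-2}.
\]
Summing over $j$ yields $\E Q^{2m}\le4m\,\E[VQ^{2m-2}]$, where $V=\sum_jy_j^2w_j^2$. By H\"older's inequality,
\begin{equation}\label{eq:bdg}
\E Q^{2m}\le(4m)^m\,\E V^m .
\end{equation}
Since $\|w\|_2=1$, we may apply Jensen's inequality with weights $w_j^2$ and then average over $D_2$:
\[
\E V^m\le\E\sum_jy_j^{2m}w_j^2=\E\sum_{j,l}U_{jl}^2\,y_j^{2m}y_l^2\le\E\sum_jy_j^{2m+2}.
\]
The last step holds because $y_j^{2m}y_l^2\le\frac m{m+1}y_j^{2m+2}+\frac1{m+1}y_l^{2m+2}$ and all rows and columns of $(U_{jl}^2)$ sum to one. Now \eqref{eq:entry} follows from \eqref{eq:flat}, \eqref{eq:bdg} and $m(m+2)\le(m+1)^2$.
\end{proof}

\subsection{The $\ell_p$ norm of a Gaussian vector}

The last lemma is the classical estimate for Gaussian embeddings. We include a proof to fix the constant.

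\begin{lemma}\label{lem:gauss}
For $p\in[1,2]$ and $0<t\le1$, we have $\prob{|N(G)-1|>t}\le2e^{-kt^2/8}$.
\end{lemma}

\begin{proof}
Let $W=|g|^p/\beta_p^p$, and let $\phi(s)=e^{\lambda(s-1)}$ with $|\lambda|\le1/4$. Either $p=2$ and $g^2=W$, or $g^2/W$ is a multiple of a positive power of $W$. In both cases there is a constant $c$ with $(W-c)(g^2-W)\ge0$. By convexity,
\[
\phi(g^2)-\phi(W)\ge\phi'(W)(g^2-W)\ge\phi'(c)(g^2-W).
\]
The right side has mean zero, so \eqref{eq:calc} gives
\[
\E\phi(W)\le\E\phi(g^2)=\frac{e^{-\lambda}}{\sqrt{1-2\lambda}}\le e^{2\lambda^2}.
\]
As $N(G)^p$ is an average of $k$ independent copies of $W$, the exponential Markov inequality with $\lambda=\pm t/4$ gives $\prob{|N(G)^p-1|>t}\le2e^{-kt^2/8}$. Finally, $|N(G)-1|\le|N(G)^p-1|$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Put
\[
u=\frac{k\varepsilon^2}{216},\qquad \eta=\frac{\varepsilon^2}{36}=\frac{6u}k,\qquad m=\lfloor u\rfloor .
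\]
We may assume that $u>\log6$, since otherwise there is nothing to prove. Then $m\ge1$ and $m+1\le3u/2$. As $b\ge k^4$, it follows that $2k(m+1)/\sqrt b\le\eta/2$.

Let $z=HD_2HD_3x$ and $v_j=z_jA^{(j)}$. By Lemma~\ref{lem:mom} and Markov's inequality, \eqref{eq:good} fails with probability at most
\begin{equation}\label{eq:bad}
2\cdot4^{-m}\le\tfrac12e^{1-m}\le\tfrac12e^{2-u}\le4e^{-u}.
\end{equation}
Fix $D_2,D_3$ for which \eqref{eq:good} holds. Writing $D_1=\operatorname{diag}(\xi)$, we have $\|\Psi x\|_p=N(S)$ with $S=\sum_j\xi_jv_j$.

The event $\{N(G)\le3/2\}$ is independent of $S$ and, by Markov's inequality, has probability at least $1/3$. On this event $N(\sqrt\eta\,G)\le\varepsilon/4$. The triangle inequality and Lemma~\ref{lem:dom} therefore give
\begin{align*}
\tfrac13\,\prob{|N(S)-1|>\varepsilon}
&\le\prob{|N(S+\sqrt\eta\,G)-1|>3\varepsilon/4}\\
&\le2e^{9u}\,\prob{\big|\sqrt{1+3\eta}\,N(G)-1\big|>3\varepsilon/4}\\
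&\le2e^{9u}\,\prob{|N(G)-1|>2\varepsilon/3}.
\end{align*}
For the last step, note that $0\le\sqrt{1+3\eta}-1\le\varepsilon/24$. If $|N(G)-1|\le2\varepsilon/3$, then $N(G)\le2$, and so $|\sqrt{1+3\eta}\,N(G)-1|\le2\varepsilon/3+\varepsilon/12=3\varepsilon/4$.

By Lemma~\ref{lem:gauss}, the last probability is at most $2e^{-k\varepsilon^2/18}=2e^{-12u}$. The conditional failure probability is thus at most $12e^{-3u}\le e^{-u}$. Adding \eqref{eq:bad} gives a total of less than $6e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:point} to $(x-y)/\|x-y\|_2$ for each pair of distinct points of $X$. The probability that some pair fails is at most $6n^2e^{-k\varepsilon^2/216}\le\rho$.

In the blocked version, multiplying by $H$ takes $d/b$ transforms of length $b$. Multiplying by $A$ takes another $d/b$ such transforms, after which we keep $k$ coordinates of each and add the results. The diagonal factors and the scaling cost $\mathcal O(d)$. The total is $\mathcal O(d\log b)$, which is $\mathcal O(d\log k)$ because $b<2k^4$.
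\end{proof}

\end{document}
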